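# The Computational Threshold of Gaussian Universality in Classification of High-dimensional Linear Factor Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mai and Liao showed that a fixed number of non-Gaussian informative factors is enough to break Gaussian universality in the classification of linear factor mixtures. When the same signal is shared by many factors, the Fisher discriminant score becomes Gaussian again, but the Bayes error stays below its Gaussian value. We ask how many samples an *efficient* classifier, linear or not, needs in order to profit from this difference.

For $q$ informative factors in dimension $p$, with first non-Gaussian cumulant of order $m$, we identify the threshold
$$n_*=\min\{p\,q^{m-2},\;p^{m/2}\}$$
up to logarithmic factors. Above it, a polynomial-time learner attains the Bayes error. Below it, no low-degree learner improves on the squared risk of the equivalent Gaussian mixture in the minimax sense, even if it is told the class means and covariance. The same holds for the error rate of all polynomial-time classifiers, under an explicit instance of the low-degree conjecture. Without computational constraints, $n/p\to\infty$ suffices to attain the Bayes error.

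## 1 Introduction

Precise analyses of high-dimensional classification often replace the data by a Gaussian mixture model (GMM) with the same class means and covariances. Mai and Liao [1] tested this replacement on the linear factor mixture model (LFMM), in which the feature vector is a linear image of independent factors and the label shifts $q$ of them. For fixed $q$, they found that the error of empirical risk minimization (ERM) depends on the laws of these informative factors beyond their first two moments.

Their mechanism needs a few strong factors. Suppose instead that a total signal $S$ is shared by $q\to\infty$ factors. By the central limit theorem (CLT), Fisher's discriminant then has the Gaussian error $\Phi(-S)$. The Bayes error is $\Phi(-S\sqrt J)$, where $J>1$ is the Fisher information of a factor. The Bayes rule, however, acts nonlinearly on each factor, and the directions of the factors are unknown. This raises a question:

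> Does spreading the signal restore the Gaussian error for *every* efficient classifier, and if so, up to what sample size?

**Our Contributions.**

1. Theorem 1 gives a polynomial-time learner that attains the Bayes error from $n_*\,\mathrm{polylog}(p)$ samples, for every $1\le q\le p$. The covariance is unknown and the noise factors may be non-Gaussian. In exponential time, $n/p\to\infty$ is enough.
2. We give two matching minimax lower bounds.
   - Theorem 2 is unconditional. Below $n_*$, the minimax squared risk of low-degree learners that know the means and covariance equals that of the equivalent GMM.
   - Theorem 3 converts any classifier whose error rate beats $\Phi(-S)$ by a constant into a test for one hidden direction. This testing problem is low-degree hard below $n_*$.
3. Both lower bounds rest on an exact identity (Lemma 3). It expresses the gain of an arbitrary predictor over the Gaussian rule as a sum of defects in Stein's identity, one for each factor.

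Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the upper bound and the unconditional lower bound. Section 5 treats general polynomial-time classifiers, and Section 6 concludes. The proofs are in Appendix A.

**Notations.** Vectors and matrices are bold, and $\boldsymbol\iota_k$ is the $k$th basis vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm and $\circ$ for the entrywise product. The variable $G$ is standard normal with distribution function $\Phi$. We set $L=\log p$, and all limits are taken as $p\to\infty$.

## 2 Background on Universality and Computation in High Dimensions

**Universality of empirical risk minimization.** Gaussian equivalence for mixtures follows from a one-directional CLT for the scores [2]. Its failure was characterized in [1] and studied for wider classes of data in [3, 4]. These works concern scores that are linear in given features, with $n$ proportional to $p$. They do not limit what other learners can do.

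**Recovery of independent components.** For sources with nonzero kurtosis, Auddy and Yuan [5] showed that independent component analysis takes order $p$ samples statistically and order $p^2$ in polynomial time, with a low-degree lower bound. The scale $p^{m/2}$ is known for one hidden non-Gaussian direction [6, 7] and for single-index models [8]. Székely et al. [9] studied classes that differ only through such a direction. In an LFMM the classes differ only through their means, and a classifier is not required to recover any factor. Hardness of recovery therefore does not by itself bound its error.

**Help from side information.** A correlated vector makes tensor PCA easier [10], and correlated latent variables accelerate gradient descent on higher cumulants [11]. Here the class mean is the side information. It has overlap of order $q^{-1/2}$ with each of $q$ unknown directions.

**Borrowed techniques.** Our algorithm uses Good's formula for cumulants [12], partial traces as in [8], and the random slicing and robust estimation ideas of [5]. The expansion in conditional Hermite coefficients follows [8]. Our notion of degree is the coordinate degree of [13, 14].

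## 3 Problem Setup

We observe $n$ independent samples from the following model of [1], taken with balanced classes.

**Definition 1 (LFMM).** The label $y$ is uniform on $\{\pm1\}$ and
$$\mathbf x=\mathbf V\mathbf z,\qquad \mathbf z=y\mathbf s+\mathbf e .$$
Here $\mathbf V\in\mathbb R^{p\times p}$ is invertible, and $e_1,\dots,e_p$ are symmetric, of unit variance, and independent of each other and of $y$. The equivalent GMM is $\mathcal N(y\boldsymbol\mu,\boldsymbol\Sigma)$, with $\boldsymbol\mu=\mathbf V\mathbf s$ and $\boldsymbol\Sigma=\mathbf V\mathbf V^{\mathsf T}$.

**Assumption 1 (Law of the informative factors).** Fix the density $f$ of $a\zeta+bG$, where $a,b>0$ and $a^2+b^2=1$. The variable $\zeta$ is symmetric, independent of $G$, of unit variance and bounded by $B$.

Let $m\ge4$ be the lowest order above two at which $f$ has a nonzero cumulant, and call that cumulant $\kappa$. Then $m$ is even, and $\zeta$ has Gaussian moments through order $m-1$. Every even $m\ge 4$ occurs, as Gauss–Hermite quadrature shows.

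The score $\rho=-f'/f$ equals $(x-a\,\mathbb E[\zeta\mid a\zeta+bG=x])/b^2$, so $\rho'$ and $\rho''$ are bounded. The Fisher information is $J=\int\rho^2f>1$.

**Assumption 2 (Signal shared by $q$ factors).** Fix $S>0$. The class $\mathcal C_{p,q}$ consists of the LFMMs such that:

1. for $k\le q$, $e_k$ has density $f$ and $S/2\le\sqrt q\,s_k\le2S$, with $\sum_{k\le q}s_k^2=S^2$;
2. $\sum_{k>q}s_k^2J_k\le L^{-1/2}$, where $J_k\in[1,\infty]$ is the Fisher information of $e_k$ and $0\cdot\infty=0$;
3. $\|e_k\|_r\le K\sqrt r$ for all $k$ and $r\ge2$.

The constant $K$ is large enough to admit $G$ and normalized sums of independent copies of $f$.

Item 2 says that the remaining factors together carry vanishing information about the label. It allows arbitrary symmetric sub-Gaussian noise factors with $s_k=0$. No condition number bound is placed on $\mathbf V$.

A learner knows $f,S,K,q$ and maps the training set to a predictor $F$. We measure
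$$\mathrm{Err}(F)=\Pr(y\ne\operatorname{sign}F(\mathbf x)),\qquad \mathrm{Risk}(F)=\mathbb E(y-F(\mathbf x))^2,$$
averaging over the training set and a fresh test sample. Let $\mathrm{mmse}(t)=\mathbb E(1-\tanh(t^2+tG))^2$. Under the equivalent GMM, the optimal error and risk tend to $\Phi(-S)$ and $\mathrm{mmse}(S)$. Running times refer to real arithmetic, with spectral decompositions, Gaussian sampling and evaluation of $f$ available.

**Definition 2 (Learner of degree $D$).** A learner has degree $D$ if $F(\mathbf x)$ is a sum of measurable functions, each depending on $\mathbf x$ and on at most $D$ training samples. It is *informed* if these functions may also depend on $(\boldsymbol\mu,\boldsymbol\Sigma)$.

This includes every polynomial of degree $D$ in the training data whose coefficients are arbitrary functions of the test point.

## 4 High-Dimensional Performance of Efficient Learners under LFMM

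Recall that $n_*=\min\{pq^{m-2},p^{m/2}\}$. The first term is the smaller one exactly when $q<\sqrt p$.

**Theorem 1 (Attaining the Bayes rule).** Let $1\le q\le p$. There is a learner, with values in $[-1,1]$, such that
$$\sup_{\mathcal C_{p,q}}\ \mathbb E\,\big|F(\mathbf x)-\mathbb E[y\mid\mathbf x]\big|\to0$$
in each of the following cases:

1. $n\ge n_*L^{C_0}$, where $C_0$ depends only on $m$, and the learner runs in randomized polynomial time;
2. $n/p\to\infty$, with no limit on running time.

**Corollary 1 (Performance above the threshold).** If also $q\to\infty$, these learners satisfy $\mathrm{Err}\to\Phi(-S\sqrt J)$ and $\mathrm{Risk}\to\mathrm{mmse}(S\sqrt J)$, uniformly on $\mathcal C_{p,q}$. These are the limiting Bayes values.

Below the threshold, $J$ disappears from the answer.

**Theorem 2 (Gaussian universality for low-degree learners).** Let $L^4\le q\le p/2$, $D\ge1$ and $n\le n_*/(DL)^m$. Then
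$$\inf_F\ \sup_{\mathcal C_{p,q}}\ \mathrm{Risk}(F)=\mathrm{mmse}(S)+o(1),$$
where the infimum is over informed learners of degree $D$. The Gaussian rule $\tanh(\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf x)$ attains this value. The lower bound already holds for orthogonal $\mathbf V$ and Gaussian noise factors.

The proofs are in Appendices A.1, A.3 and A.5.

**Remark 1 (Origin of the threshold).** After whitening, contracting the $m$th cumulant tensor $m-2$ times with the class mean gives a matrix. Its informative eigenvalues have size $q^{-(m-2)/2}$, while its sampling error is about $\sqrt{p/n}$. They separate at $n\approx pq^{m-2}$. Once $q>\sqrt p$, it is cheaper to ignore the mean and use $p^{m/2}$ samples.

## 5 Conditions and Implications of Computational Universality

### 5.1 Universality for Polynomial-time Classifiers

To treat the error rate of general classifiers, we reduce from a testing problem with one unknown direction.

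**Definition 3 (Hidden direction problem).** Put $N=\lceil q/L\rceil$, $\sigma=(N+1)^{-1/2}$ and $\bar\sigma=\sqrt{1-\sigma^2}$. Let $e_1,\dots,e_{q+1}$ be independent with density $f$. Let $e_0$ be the sum of $N$ further independent copies, divided by $\sqrt N$. Set
$$t=\sigma e_{q+1}+\bar\sigma e_0,\qquad w=\bar\sigma e_{q+1}-\sigma e_0 .$$
Consider the vector $(e_1,\dots,e_q,t,\mathbf x_\perp)\in\mathbb R^p$, and let $\mathbf g\in\mathbb R^{p-q-1}$ be an independent standard Gaussian vector.

- Under $Q$, $\mathbf x_\perp=\mathbf g$.
- Under $P_{\mathbf u}$, $\mathbf x_\perp=w\mathbf u+(\mathbf I-\mathbf u\mathbf u^{\mathsf T})\mathbf g$.

The problem $\mathrm{HD}(f)$ is to decide whether independent samples come from $Q$, or from $P_{\mathbf u}$ for one uniformly random unit vector $\mathbf u$.

Let $f_1$ be defined like $f$, with the same $\zeta$ but with $a$ replaced by $a_1=(1+a)/2$. It has the same order $m$.

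**Theorem 3 (Beating the Gaussian error detects a hidden direction).** Let $L^4\le q\le p/2$.

1. With at most $n_*/(DL)^m$ samples, the projection of the likelihood ratio of $\mathrm{HD}(f_1)$ onto functions of degree $D$ has $L^2$ norm $1+o(1)$ under the null.
2. Fix $\gamma>0$. Suppose a learner, possibly told $(\boldsymbol\mu,\boldsymbol\Sigma)$, uses $n$ samples and has $\sup_{\mathcal C_{p,q}}\mathrm{Err}\le\Phi(-S)-\gamma$ along a sequence of dimensions. Along that sequence, $\mathrm{HD}(f_1)$ has a test with vanishing errors that uses $O(nL+q\sqrt p\,L^2)$ samples. The test runs in polynomial time if training and prediction do.

Part 1 is the standard evidence [13] for the following hypothesis.

**Hypothesis 1.** Let $L^4\le q\le p/2$ and $\epsilon>0$. No polynomial-time test solves $\mathrm{HD}(f_1)$ from $n_*p^{-\epsilon}$ samples with errors vanishing along an infinite sequence of dimensions.

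This hypothesis is unproved, and low-degree predictions do fail for some other problems [15]. Only the next corollary uses it.

**Corollary 2 (Condition of computational universality).** Assume Hypothesis 1, let $L^4\le q\le p/2$ and fix $\epsilon>0$. The best error rate achievable uniformly on $\mathcal C_{p,q}$ has the following limits.

| Sample size | Polynomial time | Unlimited time |
|---|---|---|
| $p\ll n\le n_*p^{-\epsilon}$ | $\Phi(-S)$ | $\Phi(-S\sqrt J)$ |
| $n\ge n_*L^{C_0}$ | $\Phi(-S\sqrt J)$ | $\Phi(-S\sqrt J)$ |

Thus any constant improvement on the Gaussian error costs the same power of $p$ as the full improvement. The jump can be nearly total. For Rademacher $\zeta$, $J\to\infty$ as $b\to0$, so the two errors can be made close to $1/2$ and to $0$.

### 5.2 Implications for the Number of Informative Factors

**Remark 2 (Few factors).** When $q$ is fixed, as in [1], Theorem 1 attains the Bayes error in polynomial time from $p\,\mathrm{polylog}(p)$ samples, whatever $m$ is. A class shift of constant size therefore removes the $p^{m/2}$ barrier of non-Gaussian component analysis.

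**Remark 3 (Proportional regime).** When $n=O(p)$ and $L^7\le q\le p/2$, Theorem 2 applies with $D=\lceil L^2\rceil$. Polylogarithmically many factors are enough to make the Gaussian rule minimax among low-degree learners.

## 6 Concluding Remarks

In an LFMM with many informative factors, the equivalent GMM gives the wrong Bayes performance. It nevertheless gives the right minimax performance for low-degree learners, and conditionally for all efficient ones, until $n$ is about $n_*$.

Our lower bounds are minimax. The hard instance contains an auxiliary factor $e_0$ with vanishing signal, and we do not prove the same bound when every signal-carrying factor has law $f$. The unconditional bound concerns squared risk, and we do not claim that the algorithm of Theorem 1 has low degree. Removing the auxiliary factor and determining the logarithmic factors remain open.

## A Proofs

**Notations.** The constants $c,C$ and those implicit in $O(\cdot)$ depend only on fixed parameters, and $p$ is large. Matrix errors are in spectral norm unless stated otherwise. Let $\kappa_k$ be the $m$th cumulant of $e_k$, so that $|\kappa_k|\le C$. We use
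$$\|\mathbf M\circ\mathbf M'\|\le\|\mathbf M\|\max_j\|\mathbf M'\boldsymbol\iota_j\|,\tag{1}$$
which follows by applying Cauchy–Schwarz to $\sum_{ij}(x_iM_{ij})(M'_{ij}y_j)$.

### A.1 Proof of Theorem 1

#### A.1.1 Main idea and key steps

The vectors $y_i\mathbf x_i$ are independent copies of $\mathbf V(\mathbf s+\mathbf e)$. We split them into six equal batches. Step 1 uses the first batch. Each later tensor estimate uses a new one and is analyzed conditionally on the past.

1. Whiten the data and estimate the mean.
2. If $q\le\sqrt p$, use the mean to reduce the dimension to $O(q)$.
3. Produce candidate directions by random slicing.
4. Keep the candidates that lead to a factor, and sharpen them.
5. Upgrade the columnwise accuracy to spectral accuracy.
6. Substitute the estimates into the likelihood ratio.

#### A.1.2 Detailed proof of Theorem 1

**Step 1.** Let $\widehat{\boldsymbol\Sigma}$ be half the empirical second moment of differences of disjoint pairs of samples. For $n\ge p$ independent isotropic sub-Gaussian vectors, the empirical second moment is within $C\sqrt{p/n}$ of $\mathbf I$ with probability at least $1-2e^{-p}$ [16, Theorem 4.6.1].

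Hence $\mathbf A=\widehat{\boldsymbol\Sigma}^{-1/2}\mathbf V$ is within $C\sqrt{p/n}$ of an orthogonal matrix. We use the columns of that matrix as the basis for the analysis. With probability tending to one, $\mathbf A$ and the whitened sample mean $\widehat{\boldsymbol\mu}$ then satisfy
$$\|\mathbf A-\mathbf I\|+\|\widehat{\boldsymbol\mu}-\mathbf s\|\le C\sqrt{p/n}.\tag{2}$$

Let $\omega=e^{2\pi i/m}$. From each group of $m$ samples, form
$$\mathbf X=\sum_{j=1}^m\omega^j\,\widehat{\boldsymbol\Sigma}^{-1/2}y_j\mathbf x_j=\mathbf A\mathbf Z .$$
The coordinates $Z_k$ are independent, and $\omega Z_k$ has the law of $Z_k$. Thus $\mathbb EZ_k^l=0$ for $1\le l<m$, and additivity of cumulants gives $\mathbb EZ_k^m=m\kappa_k$. The batch average $\widehat T$ of $\operatorname{Re}(\mathbf X^{\otimes m})/m$ is therefore unbiased for
$$T=\sum_k\kappa_k\mathbf a_k^{\otimes m},\qquad \mathbf a_k=\mathbf A\boldsymbol\iota_k .$$

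**Lemma 1 (Concentration of contractions).** Let $\mathcal A$ be a fixed linear map from tensors to $d_1\times d_2$ matrices, with $\|\mathcal A(\mathcal B)\|\le\tau\|\mathcal B\|_F$. Fix $R>0$.

1. If $d_1,d_2\le n\le p^m$, then with probability at least $1-p^{-R}$,
$$\|\mathcal A(\widehat T-T)\|\le L^{C_1}\tau\sqrt{(d_1+d_2)/n},$$
where $C_1$ depends only on $m$.
2. If $d_1,d_2\le p$ and $n/p\to\infty$, some estimator of $\mathcal A(T)$ has error at most $C\tau\sqrt{p/n}$ with probability at least $1-e^{-Rp}$.

*Proof.* Expand $\langle\mathcal B,\mathbf Z^{\otimes m}\rangle$, subtract its mean, and group the index tuples by their pattern of equalities and order. This gives a bounded number of sums over $k_1<\dots<k_j$. Each term is a coefficient times a product of independent centered variables $Z_k^l-\mathbb EZ_k^l$.

Apply Burkholder's inequality for martingale differences, $\|\sum d_k\|_r\le r(\sum\|d_k\|_r^2)^{1/2}$, once for each index. Since $\|\mathbf A\|\le2$, for $r\ge2$ we get
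$$\big\|\langle\mathcal B,\mathbf X^{\otimes m}-\mathbb E\mathbf X^{\otimes m}\rangle\big\|_r\le(Cr)^{2m}\|\mathcal B\|_F .$$
For one centered summand $\mathbf M$, every bilinear form in unit vectors thus has $L^r$ norm at most $\tau(Cr)^{2m}$. Consequently
$$\|\mathbb E\mathbf M\mathbf M^{\mathsf T}\|+\|\mathbb E\mathbf M^{\mathsf T}\mathbf M\|\le C\tau^2(d_1+d_2),\qquad \big\|\|\mathbf M\|_F\big\|_r\le\tau\sqrt{d_1d_2}\,(Cr)^{2m}.$$

Taking $r=L^2$, we can truncate at $M_0=C\tau\sqrt{d_1d_2}\,L^{4m}$ with superpolynomially small failure probability and bias. The matrix Bernstein inequality [17] bounds the probability that the norm of the sum exceeds $x$ by $(d_1+d_2)\exp(-cx^2/(v+M_0x))$, where $v\le Cn\tau^2(d_1+d_2)$. Since $d_1,d_2\le n$, part 1 follows.

For part 2, estimate each bilinear form over $1/4$-nets of the two unit spheres by a median of $Cp$ block means. By Chebyshev's and Hoeffding's inequalities, all these estimates have error at most $C\tau\sqrt{p/n}$ with the stated probability. Return a matrix that minimizes the largest discrepancy from them. ∎

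We first prove case 1 of the theorem. Set $C_0=2C_1+4$ and discard samples so that $n=\lceil n_*L^{C_0}\rceil$. Put $\eta=L^{C_1}\sqrt{p/n}$ and $\varepsilon=L^{-2}$. For any polynomial-size list of bounded vectors $\mathbf u$ chosen before the batch, Lemma 1 and (2) give
$$\widehat T(\mathbf u,\dots,\mathbf u,\cdot,\cdot)=\operatorname{diag}(\kappa_ku_k^{m-2})+O(\eta).\tag{3}$$

**Step 2.** If $q>\sqrt p$, let $\boldsymbol\Pi=\mathbf I$. Otherwise apply (3) to $\widehat{\boldsymbol\mu}$, obtaining
$$\mathbf H=\operatorname{diag}(\kappa_ks_k^{m-2})+O(\eta).$$
Let $\nu=|\kappa|(S/(2\sqrt q))^{m-2}$, so that $\eta\le C\varepsilon\nu$. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf H$ whose eigenvalues have modulus at least $\nu/2$.

By Weyl's inequality, the rank of $\boldsymbol\Pi$ is at most the number of $k$ with $|\kappa_ks_k^{m-2}|\ge\nu/4$. This is $O(q)$, because $\|\mathbf s\|$ is bounded. For $k\le q$, the vector $\boldsymbol\iota_k$ is an eigenvector up to $O(\eta)$, with eigenvalue of modulus at least $\nu$. Hence $\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\iota_k\|\le C\eta/\nu$.

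In both cases, with $d=\operatorname{rank}\boldsymbol\Pi$ and $\mathbf b_k=\boldsymbol\Pi\mathbf a_k$,
$$d^{m/2}\le Cn_*,\qquad\|\mathbf b_k-\boldsymbol\iota_k\|\le C\varepsilon\quad(k\le q).\tag{4}$$

**Step 3.** Contract $(m-4)/2$ pairs of slots of $T$ with $\boldsymbol\Pi$, and restrict the remaining four slots to its range. The result is a self-adjoint operator on symmetric $d\times d$ matrices:
$$\mathcal M(\mathbf G)=\sum_jc_j\langle\mathbf G,\mathbf B_j\rangle\mathbf B_j,\qquad \mathbf B_j=\mathbf b_j\mathbf b_j^{\mathsf T},\quad c_j=\kappa_j\|\mathbf b_j\|^{m-4}.$$
Its nuclear norm is at most $C\sum_j\|\mathbf b_j\|^2\le Cd$. For $k\le q$, the vector $(\mathbf b_j^{\mathsf T}\mathbf b_k)_j=\mathbf A^{\mathsf T}\mathbf b_k$ is within $C\varepsilon$ of $\boldsymbol\iota_k$. Therefore $\|\mathcal M(\mathbf B_k)-\kappa\mathbf B_k\|_F\le C\varepsilon$.

Estimate $\mathcal M$ from a new batch. By (4) and Lemma 1, with $\tau=d^{(m-4)/4}$ and $d_1,d_2\le d^2$, the operator error is $O(\varepsilon)$. Let $\mathcal P$ be the spectral projector of this estimate for eigenvalues of modulus at least $|\kappa|/2$. As in Step 2,
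$$\operatorname{rank}\mathcal P\le Cd,\qquad\|\mathcal P\mathbf B_k-\mathbf B_k\|_F\le C\varepsilon\quad(k\le q).$$

For a large integer constant $R$, draw $p^{R^2+1}$ independent standard Gaussian elements $\mathbf G$ of the range of $\mathcal P$. With probability tending to one, all of them satisfy $\|\mathbf G\|_F\le CL\sqrt d$. Estimate each $\mathcal M(\mathbf G)$ from another batch. Lemma 1, now with $\tau\le CLd^{(m-2)/4}$ and $d_1=d_2=d$, bounds all the errors by $CL\varepsilon$. Our candidates are the leading unit eigenvectors of these estimates, with eigenvalues ordered by modulus.

Fix $k\le q$ and write $g_j=\langle\mathbf G,\mathbf B_j\rangle$. Then $\operatorname{Var}g_k=1+O(\varepsilon)$, all variances are at most $2$, and $\operatorname{Cov}(g_k,g_j)=O(\varepsilon)$ for $j\ne k$. Thus $g_j=O(\varepsilon)g_k+g_j'$, where the family $(g_j')$ is independent of $g_k$.

The event that $g_k\ge R\sqrt L$ and $\max_{j\ne k}|g_j'|\le3\sqrt L$ has probability at least $p^{-R^2}/2$. Since $\|\sum_j\mathbf B_j\|\le2$, on this event
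$$\mathcal M(\mathbf G)/g_k=\kappa\,\boldsymbol\iota_k\boldsymbol\iota_k^{\mathsf T}+O(\varepsilon+1/R).$$
Given a small constant $\delta_0$, choose $R$ large. By the Davis–Kahan theorem and a union bound over $k$, with probability tending to one there is a candidate within $\delta_0$ of $\pm\boldsymbol\iota_k$ for every $k\le q$.

**Step 4.** For every candidate, form the matrix (3) from a new batch. If its two largest singular values differ by at least $|\kappa|/2$, retain its leading eigenvector.

For a retained candidate, the diagonal matrix in (3) has a gap of at least $|\kappa|/3$. The retained vector is therefore within $C\eta$ of some $\pm\boldsymbol\iota_j$ with $|\kappa_j|\ge|\kappa|/3$. Conversely, for $\delta_0$ small, a candidate within $\delta_0$ of $\pm\boldsymbol\iota_k$ with $k\le q$ passes the test and gives $j=k$.

Remove duplicates, which are recognized by an absolute inner product above $1/2$. After changing the signs of some factors and basis vectors in the analysis, we have an index set $\mathcal I\supseteq\{1,\dots,q\}$ and vectors with
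$$\|\widehat{\mathbf u}_j-\boldsymbol\iota_j\|\le C_2\eta\qquad(j\in\mathcal I).$$

**Step 5.** Let $\mathbf E=[\boldsymbol\iota_j]_{j\in\mathcal I}$. Find $\mathbf U=[\mathbf u_j]$ with $\|\mathbf U\|\le2$ and $\|\mathbf u_j-\widehat{\mathbf u}_j\|\le2C_2\eta$. This bounded convex set contains a ball of inverse polynomial radius around $\mathbf E$, so such a point can be found in polynomial time.

From the last batch, estimate
$$\mathbf W=[T(\mathbf u_j,\dots,\mathbf u_j,\cdot)]_{j\in\mathcal I}=\mathbf A\operatorname{diag}(\kappa_k)(\mathbf A^{\mathsf T}\mathbf U)^{\circ(m-1)}.$$
The matrix $\mathbf A^{\mathsf T}\mathbf U$ has bounded norm, and its columns are within $C\eta$ of those of $\mathbf E$. Telescoping the entrywise power and using (1) gives $\mathbf W=\mathbf E\operatorname{diag}(\kappa_j)+O(\eta)$.

Lemma 1 applies with $\tau^2=\|(\mathbf U^{\mathsf T}\mathbf U)^{\circ(m-1)}\|\le C$, so the sampling error is also $O(\eta)$. Divide each estimated column by its inner product with $\mathbf u_j$, which is $\kappa_j+O(\eta)$. The resulting matrix satisfies
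$$\|\widehat{\mathbf U}-\mathbf E\|\le C\eta .$$

**Step 6.** Put $\lambda(z;s)=\frac12\log\frac{f(z-s)}{f(z+s)}$ and $\widehat{\mathbf s}=\widehat{\mathbf U}^{\mathsf T}\widehat{\boldsymbol\mu}$. The learner returns $F=\tanh\widehat\Lambda$, where
$$\widehat\Lambda(\mathbf x)=\sum_{j\in\mathcal I}\lambda_j\big((\widehat{\mathbf U}^{\mathsf T}\widehat{\boldsymbol\Sigma}^{-1/2}\mathbf x)_j\big),\qquad\lambda_j=\lambda(\cdot\,;\widehat s_j).$$
We show that $\widehat\Lambda-\Lambda\to0$ in $L^2$ over the test point, where $\Lambda=\sum_{k\le q}\lambda(z_k;s_k)$. Both functions are odd, so we may take $\mathbf z=\mathbf s+\mathbf e$.

*Error in the signals.* Let $s_j^\circ=s_j1_{j\le q}$. Then $\|\widehat{\mathbf s}-\mathbf s^\circ\|\le C\eta+L^{-1/4}$. The function $\lambda_j-\lambda(\cdot\,;s_j^\circ)$ is odd and $C|\widehat s_j-s_j^\circ|$-Lipschitz. At $z_j$, its mean is $O(|\widehat s_j-s_j^\circ||s_j|)$ and its variance is $O(|\widehat s_j-s_j^\circ|^2)$. By independence, $\sum_j\lambda_j(z_j)-\Lambda\to0$ in $L^2$.

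*Error in the directions.* Let $\boldsymbol\Delta=\mathbf A^{\mathsf T}\widehat{\mathbf U}-\mathbf E$, with columns $\boldsymbol\delta_j$, so that $\|\boldsymbol\Delta\|\le C\eta$. It remains to bound
$$\Upsilon(\mathbf z)=\sum_{j\in\mathcal I}\big[\lambda_j(z_j+\boldsymbol\delta_j^{\mathsf T}\mathbf z)-\lambda_j(z_j)\big].$$
Since $|\lambda_j'|,|\lambda_j''|\le C|\widehat s_j|$,
$$|\partial_i\Upsilon|\le\Theta_i(\mathbf z):=C|\widehat s_i||\boldsymbol\delta_i^{\mathsf T}\mathbf z|+\Big|\sum_j\Delta_{ij}\lambda_j'(z_j+\boldsymbol\delta_j^{\mathsf T}\mathbf z)\Big|,$$
where terms containing $\widehat s_i$ are absent if $i\notin\mathcal I$. As a function of $z_i$, $\Theta_i$ has Lipschitz constant at most
$$\vartheta_i=C|\widehat s_i\Delta_{ii}|+C\sum_j|\widehat s_j|\Delta_{ij}^2 .$$
Using (1) and $\|\widehat{\mathbf s}\|\le C$, for $0\le\theta\le1$ we have
$$\sum_i\mathbb E\,\Theta_i(\theta\mathbf s+\mathbf e)^2+\sum_i\vartheta_i^2\le C\eta^2 .$$

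Let $\mathbf z^{[i]}$ be $\mathbf z$ with $e_i$ set to zero. Then
$$|\Upsilon(\mathbf z)-\Upsilon(\mathbf z^{[i]})|\le|e_i|\big(\Theta_i(\mathbf z^{[i]})+\vartheta_i|e_i|\big).$$
Here $\Theta_i(\mathbf z^{[i]})$ is independent of $e_i$ and is at most $\Theta_i(\mathbf z)+\vartheta_i|e_i|$. The Efron–Stein inequality gives $\operatorname{Var}\Upsilon\le C\eta^2$. Oddness gives $\mathbb E\Upsilon(\mathbf e)=0$, and integrating the gradient along $\mathbf s$ gives $|\mathbb E\Upsilon(\mathbf s+\mathbf e)|\le C\eta$.

*The remaining factors.* Setting $s_k=0$ for all $k>q$ changes the law of $(\mathbf x,y)$ by at most $(\sum_{k>q}s_k^2J_k)^{1/2}$ in total variation, as one sees by integrating the score along the shift. In the modified model, the posterior mean of $y$ is $\tanh\Lambda$. Hence $\mathbb E|\mathbb E[y\mid\mathbf x]-\tanh\Lambda|\to0$. Since $F$ is bounded, the exceptional training events contribute $o(1)$. This proves case 1.

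For case 2, set $\eta=\sqrt{p/n}$ and skip Steps 2 and 3. Take a $\delta_0$-net of the unit sphere, of size $e^{O(p)}$, as the candidate list. In Steps 4 and 5, use the estimators of Lemma 1(2), symmetrized in Step 4. Steps 4–6 need only $\eta\to0$, so they apply unchanged. ∎

### A.2 Two Lemmas for the Lower Bounds

#### A.2.1 Main idea and the hard instances

Use Definition 3, and put
$$s=S/\sqrt q,\qquad\boldsymbol\mu=s\sum_{k\le q}\boldsymbol\iota_k+s\sqrt{N+1}\,\boldsymbol\iota_{q+1}.$$
For $P\in\{Q,P_{\mathbf u}\}$, consider labeled samples $(y(\boldsymbol\mu+\mathbf x),y)$ with $\mathbf x\sim P$.

Under $P_{\mathbf u}$, the factors $e_{q+1}$ and $e_0$ have the orthonormal directions $\sigma\boldsymbol\iota_{q+1}+\bar\sigma\mathbf u$ and $\bar\sigma\boldsymbol\iota_{q+1}-\sigma\mathbf u$. Their signals are $s$ and $s\sqrt N$. Under $Q$, they are replaced by the factor $t$, with signal $s\sqrt{N+1}$, and a Gaussian noise factor.

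All these factors have Fisher information at most $b^{-2}$, and $s^2(N+1)=O(1/L)$. Both models, and all their rotations, therefore belong to $\mathcal C_{p,q}$. Their mean and covariance do not depend on $\mathbf u$.

Lemma 2 shows that $\mathbf u$ is hard to detect. Lemma 3 shows that any gain over the Gaussian rule is a sum of contributions from single factors. After a random rotation, the hidden factor $e_{q+1}$ must supply its share of that gain.

#### A.2.2 The likelihood ratio

Let $\mathrm{He}_j$ be the monic Hermite polynomials and $H_j=\mathrm{He}_j/\sqrt{j!}$. Put $\ell_j(t)=\mathbb E[H_j(w)\mid t]$.

For a factor $e_k$ with score $\rho_k$, put $h_k(x)=\rho_k(x)-x$. This function is centered, and it vanishes for a Gaussian factor. Every factor has an independent component $bG$, and $\rho_k(e_k)=\mathbb E[G\mid e_k]/b$. So each moment of $h_k(e_k)$ is bounded uniformly in $N$.

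**Lemma 2.** The ratio $\mathcal L_{\mathbf u}=dP_{\mathbf u}/dQ=\sum_j\ell_j(t)H_j(\mathbf u^{\mathsf T}\mathbf x_\perp)$ is bounded by $C$. In particular, $\sum_j\ell_j(t)^2\le C$. Moreover,
$$\ell_1=0,\qquad\|\ell_j\|_2\le CN^{-(m-j)/2}\quad(2\le j<m),$$
$$\|h_0\|_2\le C/N,\qquad\|h_0\|_3\le C/\sqrt N .$$

*Proof.* Write $t=at'+bG$ and $w=aw'+bG'$, where $G,G'$ are independent standard normals and
$$t'=\sigma\sum_{i=0}^N\zeta_i,\qquad w'=\sum_{i=0}^N\alpha_i\zeta_i,\qquad \alpha_0=\bar\sigma,\quad \alpha_i=-\sigma/\sqrt N\ \ (i\ge1).$$
We have $\sum\alpha_i=0$, $\sum\alpha_i^2=1$ and $\sum|\alpha_i|\le2$.

The density of $\mathcal N(aw',b^2)$ relative to $\mathcal N(0,1)$ is at most $e^{w'^2/2}/b\le e^{2B^2}/b$. This bounds $\mathcal L_{\mathbf u}$. The $N+1$ copies of $f$ are exchangeable given $t$, so $\sum\alpha_i=0$ gives $\ell_1=0$.

Let $g$ be smooth and compactly supported, with $\mathbb Eg(t)^2\le1$. Put $\tilde g(x)=\mathbb Eg(ax+bG)$ and $\bar g(x)^2=\mathbb Eg(ax+bG)^2$. Differentiating
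$$\tilde g(x+\delta)=\mathbb E\big[g(ax+bG)\,e^{a\delta G/b-a^2\delta^2/(2b^2)}\big]$$
and applying Cauchy–Schwarz gives $|\tilde g^{(l)}(x+\delta)|\le C\bar g(x)$ for $l\le m$ and $|\delta|\le2B$.

Stein's identity holds for $\zeta$ on polynomials of degree at most $m-2$. By Taylor's theorem,
$$|\mathbb E[\zeta\phi(\zeta)-\phi'(\zeta)]|\le C\sup_{[-B,B]}|\phi^{(m-1)}|.\tag{5}$$
Apply (5) in the variable $\zeta_i$ to $\mathrm{He}_{j-1}(w')\tilde g(t')$, multiply by $\alpha_i$, and sum over $i$. We have $\sum_i\alpha_i\partial_{\zeta_i}=\partial_{w'}$ and $x\,\mathrm{He}_{j-1}-\mathrm{He}_{j-1}'=\mathrm{He}_j$.

In each remainder, at most $j-1$ derivatives fall on the polynomial. At least $m-j$ fall on $\tilde g$, and each of these contributes a factor $\sigma$. Hence
$$|\mathbb E[\mathrm{He}_j(w)g(t)]|=a^j\,|\mathbb E[\mathrm{He}_j(w')\tilde g(t')]|\le C\sigma^{m-j}\,\mathbb E\bar g(t')\le C\sigma^{m-j}.$$
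Duality gives the bound on $\ell_j$.

Similarly, write $e_0=at''+bG$ with $t''=N^{-1/2}\sum_{i=1}^N\zeta_i$. Integration by parts and (5) give
$$|\mathbb E[h_0(e_0)g(e_0)]|=a\,|\mathbb E[\tilde g'(t'')-t''\tilde g(t'')]|\le CN^{1-m/2}\|g(e_0)\|_2 .$$
Thus $\|h_0\|_2\le C/N$. Finally, $\|h_0\|_3^2\le\|h_0\|_2\|h_0\|_6$. ∎

The degree-$D$ projection of the $n$-sample likelihood ratio is
$$\mathcal L_{\mathbf u}^{\le D}=\sum_{|I|\le D}\ \prod_{i\in I}(\mathcal L_{\mathbf u}(\mathbf x_i)-1).$$
For independent uniform $\mathbf u,\mathbf u'$ and $r=\mathbf u^{\mathsf T}\mathbf u'$,
$$\Xi(r):=\langle\mathcal L_{\mathbf u}^{\le D},\mathcal L_{\mathbf u'}^{\le D}\rangle=\sum_{k\le D}\binom nk\Gamma(r)^k,\qquad\Gamma(r)=\sum_{j\ge2}\|\ell_j\|_2^2\,r^j .$$
Lemma 2 gives $|\Gamma(r)|\le C(N^{2-m}r^2+r^m)$. Since $\|r\|_k\le C\sqrt{k/p}$, we get $\|\Gamma(r)\|_{2D}\le CD^{m/2}L^{m-2}/n_*$. For $n\le n_*/(DL)^m$, it follows that
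$$\|\Xi(r)-1\|_2\le\exp\big(n\|\Gamma(r)\|_{2D}\big)-1\le C/L^2 .\tag{6}$$

#### A.2.3 The gain over the Gaussian rule

Let $P\in\{Q,P_{\mathbf u}\}$ have density $\pi$. For a function $F$ and $0\le\theta\le1$, define
$$\widetilde F(\mathbf x)=\big(1-\tanh\boldsymbol\mu^{\mathsf T}\mathbf x\big)\frac{F(\mathbf x)-F(-\mathbf x)}2,\qquad W_\theta(\mathbf x)=e^{(1-\theta)\boldsymbol\mu^{\mathsf T}\mathbf x-(1-\theta)^2\|\boldsymbol\mu\|^2/2},$$
$$\Psi_\theta(\mathbf x)=\widetilde F(\mathbf x+\theta\boldsymbol\mu)\,W_\theta(\mathbf x),\qquad\Omega_\theta(\mathbf x)=\frac{W_\theta(\mathbf x)^2\,\pi(\mathbf x)}{\pi(\mathbf x-(1-\theta)\boldsymbol\mu)} .$$
The parameter $\theta$ interpolates between tilting by $\boldsymbol\mu$ and shifting by $\boldsymbol\mu$. These two operations agree for Gaussian data. Note that $\Psi_\theta$ does not involve $\mathbf u$.

**Lemma 3.** Suppose that $\|F\|_2<\infty$ under the labeled model built from $P$. Each moment of $\Omega_\theta$ under $P$ is bounded, and
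$$\mathbb E_P[\Psi_\theta^2/\Omega_\theta]\le4\|F\|_2^2,\qquad\|\Psi_\theta\|_{L^{3/2}(P)}\le C\|F\|_2.\tag{7}$$
Moreover, for a labeled sample $(\mathbf x,y)$,
$$\mathbb E\big[(y-\tanh\boldsymbol\mu^{\mathsf T}\mathbf x)F(\mathbf x)\big]=\int_0^1\sum_ks_k\beta_k(\theta)\,d\theta,\qquad\beta_k(\theta)=\mathbb E_P[\Psi_\theta\,h_k(e_k)].\tag{8}$$

*Proof.* The law $P$ is a convolution with $\mathcal N(0,b^2\mathbf I)$. By the conditional Jensen inequality, for $k\ge1$,
$$\mathbb E_P\Big(\frac{\pi(\mathbf x)}{\pi(\mathbf x-\boldsymbol\delta)}\Big)^k=\mathbb E_P\Big(\frac{\pi(\mathbf x+\boldsymbol\delta)}{\pi(\mathbf x)}\Big)^{k+1}\le e^{k(k+1)\|\boldsymbol\delta\|^2/(2b^2)} .$$
The moments of $W_\theta$ are bounded by sub-Gaussianity, and hence so are those of $\Omega_\theta$. A change of variables gives $\mathbb E_P[\Psi_\theta^2/\Omega_\theta]=\mathbb E_P\widetilde F(\mathbf x+\boldsymbol\mu)^2$. Together with Hölder's inequality, this proves (7).

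Now consider
$$\phi(\theta)=\mathbb E_P\Psi_\theta=\int\widetilde F(\mathbf x)\,\pi(\mathbf x-\theta\boldsymbol\mu)\,e^{(1-\theta)\boldsymbol\mu^{\mathsf T}\mathbf x-(1-\theta^2)\|\boldsymbol\mu\|^2/2}\,d\mathbf x .$$
By the symmetry of $P$, $\phi(1)$ is the left side of (8). Since $(1-\tanh v)e^v=1/\cosh v$ is even, the integrand at $\theta=0$ is odd, and $\phi(0)=0$.

The logarithmic derivative in $\theta$ of the kernel is $-\boldsymbol\mu^{\mathsf T}(\nabla\log\pi(\mathbf x')+\mathbf x')$ at $\mathbf x'=\mathbf x-\theta\boldsymbol\mu$. In the orthonormal factor coordinates of $\mathbf x'$, this equals $\sum_ks_kh_k(e_k)$. Integrating in $\theta$ gives (8). Fubini's theorem applies by (7) and $h_k\in L^3$. ∎

**Symmetrization.** Given a learner, draw a Haar orthogonal matrix $\mathbf O$. Train on the rotated data, supply $(\mathbf O\boldsymbol\mu,\mathbf I)$, and evaluate the output at $\mathbf O\mathbf x$. Apply Lemma 3 to the resulting function, conditionally on the training.

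Under $P_{\mathbf u}$, the learner sees an LFMM with a Haar mixing matrix, whatever $\mathbf u$ is. Permuting the $q+1$ identical factors together with their columns leaves its input unchanged. Hence $\beta_1,\dots,\beta_{q+1}$ are exchangeable, and the joint law of all the $\beta_k$ does not depend on $\mathbf u$. With $\theta$ uniform on $[0,1]$, (8) becomes
$$\mathbb E\big[(y-\tanh\boldsymbol\mu^{\mathsf T}\mathbf x)F\big]=(q+1)s\,\mathbb E\beta_{q+1}+s\sqrt N\,\mathbb E\beta_0 .\tag{9}$$

Finally, define
$$\chi_{\mathbf u}=\bar\sigma h_{q+1}(e_{q+1})-\sigma h_0(e_0),\qquad\xi=\mathbb E_{P_{\mathbf u}}[\Psi_\theta\chi_{\mathbf u}]=\bar\sigma\beta_{q+1}-\sigma\beta_0 .$$
By the chain rule,
$$-\nabla_\perp\log\pi-\mathbf x_\perp=\begin{cases}\chi_{\mathbf u}\mathbf u&\text{under }P_{\mathbf u},\\ \mathbf 0&\text{under }Q.\end{cases}\tag{10}$$

### A.3 Proof of Theorem 2

We have $\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf x=\mathbf s^{\mathsf T}\mathbf z$. By the CLT, the risk of the Gaussian rule tends to $\mathrm{mmse}(S)$ uniformly on $\mathcal C_{p,q}$.

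For the lower bound, we may assume that the learner has risk at most $1$ throughout $\mathcal C_{p,q}$. Let $F$ be its symmetrized output minus $\tanh\boldsymbol\mu^{\mathsf T}\mathbf x$. This is again the symmetrization of an informed learner of degree $D$.

The model built from $Q$ belongs to the class, so $\mathbb EF^2\le9$ under $Q$ as well as under $P_{\mathbf u}$. This is where we use the minimax formulation. The average risk under $P_{\mathbf u}$ is at least
$$\mathrm{mmse}(S)-o(1)-2\,\mathbb E\big[(y-\tanh\boldsymbol\mu^{\mathsf T}\mathbf x)F\big].$$
It therefore suffices to show that (9) tends to zero.

Put $\psi_{\mathbf u}=\chi_{\mathbf u}\mathcal L_{\mathbf u}$, and change measure to $Q$ in both the training samples and the test point. Since $\Psi_\theta$ has degree $D$ in the training samples,
$$\mathbb E\xi=\mathbb E_Q\Big[\Psi_\theta\ \mathbb E_{\mathbf u}\big(\mathcal L_{\mathbf u}^{\le D}\,\psi_{\mathbf u}(\mathbf x)\big)\Big],$$
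where we also average over the labels, $\mathbf O$ and $\theta$.

Take $\Omega_\theta$ for the law $Q$. It depends only on the first $q+1$ coordinates. By Cauchy–Schwarz and (7),
$$(\mathbb E\xi)^2\le C\sup_\theta\ \mathbb E_{\mathbf u,\mathbf u'}\Big[\Xi(r)\ \mathbb E_Q[\Omega_\theta\psi_{\mathbf u}\psi_{\mathbf u'}]\Big].\tag{11}$$

Integration by parts in $w$, using (10), gives
$$\mathbb E_{P_{\mathbf u}}[\chi_{\mathbf u}H_j(w)\mid t]=\mathbb E[H_j'(w)-wH_j(w)\mid t]=-\sqrt{j+1}\,\ell_{j+1}(t).$$
These are the Hermite coefficients of $\psi_{\mathbf u}$. Since $\ell_1=0$,
$$\mathbb E_Q[\Omega_\theta\psi_{\mathbf u}\psi_{\mathbf u'}]=\sum_{j\ge1}(j+1)\,\mathbb E[\Omega_\theta\ell_{j+1}^2]\,r^j .$$

The coefficients of this series are nonnegative. Their sum is
$$\mathbb E_Q[\Omega_\theta\psi_{\mathbf u}^2]\le C\,\mathbb E_{P_{\mathbf u}}[\Omega_\theta\chi_{\mathbf u}^2]\le C,$$
because $\mathcal L_{\mathbf u}$ is bounded and $\Omega_\theta$ has the same law under $Q$ and $P_{\mathbf u}$. Also, $\ell_j$ is bounded, so $\mathbb E[\Omega_\theta\ell_j^2]\le C\|\ell_j\|_2$. Lemma 2 now gives
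$$\big|\mathbb E_Q[\Omega_\theta\psi_{\mathbf u}\psi_{\mathbf u'}]\big|\le C\big(|r|/N+r^2/\sqrt N+|r|^3\big).$$
Since $N\le p$, the right side has $L^2$ norm at most $CN^{-3/2}$. By (6) and (11), $|\mathbb E\xi|\le CN^{-3/4}$.

By (7) and Lemma 2, $|\mathbb E\beta_0|\le C\|h_0\|_3\le CN^{-1/2}$. The definition of $\xi$ then gives $|\mathbb E\beta_{q+1}|\le CN^{-3/4}$. The absolute value of (9) is therefore at most
$$C\big(\sqrt q\,N^{-3/4}+q^{-1/2}\big)\le CL^{-1/4},$$
where we used $q\ge L^4$. ∎

### A.4 Proof of Theorem 3

The squared norm in part 1 is $\mathbb E\,\Xi(r)$. So part 1 is (6), applied to $f_1$.

For part 2, set $\alpha=a/a_1$ and $\bar\alpha=\sqrt{1-\alpha^2}$. Map each input sample $\mathbf x'$ to $\mathbf x=\alpha\mathbf x'+\bar\alpha\mathbf g$, with a fresh standard Gaussian $\mathbf g\in\mathbb R^p$. This turns $\mathrm{HD}(f_1)$ into $\mathrm{HD}(f)$. The tester knows $\mathbf g$, and
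$$\mathbb E[\mathbf g\mid\mathbf x]/\bar\alpha=-\nabla\log\pi(\mathbf x).$$

**The test.** Run $\lceil L\rceil$ rounds, each with fresh samples and randomness. In each round:

1. Build $n$ labeled samples as in A.2.1 and run the symmetrized learner. Let $F$ be the sign of its output.
2. Draw $\theta$ uniformly from $[0,1]$. For each of $2M$ further samples, where $M=\lceil q\sqrt p\,L\rceil$, compute
$$\mathbf Y=\Psi_\theta(\mathbf x)\,(\mathbf g_\perp/\bar\alpha-\mathbf x_\perp).$$
3. Let $Z$ be the inner product of the averages of $\mathbf Y$ over the two halves.

Reject $Q$ if $Z\ge\gamma^2/(18S^2q)$ in some round.

Condition on $F$ and $\theta$. By (10), $\mathbb E\mathbf Y$ equals $\mathbf 0$ under $Q$ and $\xi\mathbf u$ under $P_{\mathbf u}$. Since $|\Psi_\theta|\le2W_\theta$, Cauchy–Schwarz gives $\|\operatorname{Cov}\mathbf Y\|\le C$. Setting $\xi=0$ under $Q$, we have
$$\mathbb EZ=\xi^2,\qquad\operatorname{Var}Z\le C(\xi^2/M+p/M^2).\tag{12}$$

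**Under $Q$.** By Chebyshev's inequality, each round rejects with probability $O(pq^2/M^2)=O(L^{-2})$. The total error is $O(1/L)$.

**Under $P_{\mathbf u}$.** The assumption on the learner gives $\mathbb E[yF]\ge1-2\Phi(-S)+2\gamma$. By the CLT,
$$\mathbb E|\tanh\boldsymbol\mu^{\mathsf T}\mathbf x|\to\mathbb E|\tanh(S^2+SG)|=1-2\Phi(-S).$$
Hence (9) is at least $2\gamma-o(1)$. Since $F$ is bounded, $|\beta_0|\le\|\Psi_\theta\|_2\|h_0\|_2\le C/N$. It follows that $\mathbb E\beta_{q+1}\ge\gamma/(S\sqrt q)$.

The variables $h_k(e_k)$, $1\le k\le q+1$, are orthogonal, each with variance $J-1$. Bessel's inequality gives $\sum_{k=1}^{q+1}\beta_k^2\le C$, so $\mathbb E\beta_{q+1}^2\le C/q$ by exchangeability. By the Paley–Zygmund inequality,
$$\Pr\Big(|\beta_{q+1}|\ge\frac{\gamma}{2S\sqrt q}\Big)\ge c .$$
On this event $|\xi|\ge\gamma/(3S\sqrt q)$, and (12) shows that $Z\ge\xi^2/2$ with probability $1-o(1)$. Given $\mathbf u$, the rounds are independent, and each rejects with probability at least $c/2$. The test therefore rejects with probability tending to one. ∎

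### A.5 Proofs of Corollaries

**Proof of Corollary 1.** The excess error is at most $\mathbb E|F-\mathbb E[y\mid\mathbf x]|$, and the excess risk is at most twice that. By Theorem 1 and Step 6, it remains to evaluate the rule $\tanh\Lambda$. Given $y=1$, Taylor's theorem yields
$$\Lambda=\sum_{k\le q}\big[s_k\rho(e_k)+s_k^2\rho'(e_k)+O(s_k^3)\big].$$
Since $\mathbb E\rho=0$ and $\mathbb E\rho'=\mathbb E\rho^2=J$, this converges in law to $\mathcal N(S^2J,S^2J)$, uniformly on the class. Both limits follow. ∎

**Proof of Corollary 2.** The three entries equal to $\Phi(-S\sqrt J)$ follow from Corollary 1.

When $n/p\to\infty$, (2) shows that the plug-in Fisher score $\widehat{\boldsymbol\mu}^{\mathsf T}\mathbf A\mathbf z$ differs from $\mathbf s^{\mathsf T}\mathbf z$ by $o(1)$ in probability. Its error therefore tends to $\Phi(-S)$.

Suppose a polynomial-time learner improved on this by a constant, uniformly on the class, for infinitely many $p$ and with $n\le n_*p^{-\epsilon}$. Since $n_*\ge pq$, Theorem 3 would solve $\mathrm{HD}(f_1)$ from $n_*p^{-\epsilon'}$ samples for any $\epsilon'<\min\{\epsilon,1/2\}$. This contradicts Hypothesis 1. ∎
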